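# How Much Can Momentum Help Generalization? The Optimal Exponent for Non-Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

*Stochastic unified momentum* (SUM) contains the stochastic gradient (SG), heavy-ball (SHB) and Nesterov (SNAG) methods as three values of a scalar $s\ge0$. Yan et al. (2018) showed that its stability bound improves as $s$ decreases. We determine how large the improvement can be when training accuracy is held fixed. Let $K=LD/\epsilon^2$, where $L$ is the smoothness, $D$ the initial gap and $\epsilon$ the target gradient norm, and consider generalization bounds of the form $e^{(c+o(1))K}/n$. Gradient descent has $c=1$ with small steps and $c\ge0.9$ with every constant step up to $2/L$. SHB and SNAG attain $c=2\sqrt2-2\approx0.828$, and SUM with *negative* $s$ approaches $c=1/2$. Our main result is that $1/2$ cannot be improved. Every full-batch algorithm that reaches accuracy $\epsilon$, however adaptive or randomized, can overfit by a constant fraction of $D$ when $n\le e^{cK}$ for a fixed $c<1/2$.

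## 1 Introduction

The momentum methods of Polyak (1964) and Nesterov (1983) were designed to optimize faster. In deep learning they are also credited with better test performance. Yan et al. (2018) proposed an explanation through their SUM framework. At a common effective step size, SG, SHB and SNAG converge at the same order. The latter two give recent gradients smaller weights, so their stability bounds grow more slowly.

Smaller weights also slow down training, and the convergence bound of Yan et al. is worse for the variants whose stability bound is better. Since instability is exponential in the training time, even a constant-factor slowdown can cancel the benefit. Three questions remain. (i) Does momentum help generalization at equal training accuracy? (ii) Which value of $s$ is best? (iii) Could different weights, or a different algorithm, do better than SUM?

We answer these questions in the worst case over smooth non-convex losses.

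- We give convergence and stability bounds for SUM with explicit leading constants, allowing $s<0$. A matching example shows that the constants are exact for SG, SHB and SNAG with small steps.
- We show that SHB and SNAG attain the exponent $2\sqrt2-2$, whereas gradient descent has exponent at least $0.9$. The separation concerns the generalization error itself.
- We show that negative $s$ brings the exponent arbitrarily close to $1/2$, at the same order of iteration complexity.
- We prove that no full-batch algorithm has an exponent below $1/2$. Hence SUM is optimal in this class.

## 2 More Related Work

Hardt et al. (2016) introduced the stability analysis of SG, building on Bousquet and Elisseeff (2002). For non-convex losses, Charles and Papailiopoulos (2018) gave an example on which gradient descent is unstable. Zhang et al. (2021) showed that constant-step SG can be exponentially unstable in the number of iterations. These lower bounds concern the stability of one algorithm. Ours concerns the generalization error of all full-batch algorithms, and its exponent is exact.

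For convex losses, Chen et al. (2018) established a trade-off between stability and convergence. The stability of momentum was studied further by Attia and Koren (2021) and Lei et al. (2026). The closest lower bound to ours is that of Amir et al. (2021), whose full-batch model we adopt. They show that such algorithms need $\Omega(\epsilon^{-4})$ iterations to learn non-smooth convex problems. In our setting the obstacle is the sample size, and more iterations do not remove it.

On the optimization side, Liu et al. (2020) improved the dependence of the SHB rate on the momentum constant. Abbaszadehpeivasti et al. (2022) found the exact non-convex rate of gradient descent, and Proposition 2 uses their kind of piecewise quadratic example.

SUM with negative $s$ resembles sharpness-aware minimization (SAM; Foret et al., 2021). Tan et al. (2024) analyze the stability of SAM on strongly convex losses. Becker et al. (2024) perturb along the momentum vector, with normalization and with the opposite sign to ours.

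Our proofs borrow several known devices:

- hiding directions by a random embedding (Woodworth and Srebro, 2016; Carmon et al., 2020);
- defining a loss by a maximum over sets associated with the example (Feldman, 2016);
- using the squared distance to a convex set as a hard function (Goujaud et al., 2025);
- deriving Lyapunov functions from quadratic constraints (Lessard et al., 2016).

The new ingredient of the lower bound is a family of moment curves that is closed under mutual projection.

Section 3 fixes the setting and Section 4 reparameterizes SUM. Section 5 analyzes SUM, and Section 6 gives the general lower bound. The proofs are in the appendix.

## 3 Momentum Methods and Their Generalization Error

### 3.1 Notations and Setup

A sample $S=(q_1,\dots,q_n)$ is drawn i.i.d. from $\mathcal D$. For a model $\hat x$ learned from $S$, write

$$F(x)=\mathrm E_{q\sim\mathcal D}\,\ell(x,q),\qquad f(x)=\frac1n\sum_{i=1}^n\ell(x,q_i),\qquad \epsilon_{\rm gen}=\mathrm E[F(\hat x)-f(\hat x)].$$

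Let $f_*=\inf f$. Fix $L,D>0$ and $G\ge12\sqrt{LD}$. A loss on $\mathbb R^d$, with $d$ arbitrary, is *admissible* if every $\ell(\cdot,q)$ is $L$-smooth and $G$-Lipschitz and satisfies $\ell(0,q)-\inf_x\ell(x,q)\le D$.

An algorithm $\mathcal A$ is *$\epsilon$-accurate* if $\mathrm E\|\nabla f(\hat x)\|^2\le\epsilon^2$ for every admissible loss and every sample. We study

$$\Gamma(\mathcal A)=\sup_{n,\ell,\mathcal D}\frac{n\,\epsilon_{\rm gen}}{D}\qquad\text{as}\qquad K=\frac{LD}{\epsilon^2}\to\infty .$$

Thus $\Gamma$ is the best constant in a dimension-free bound $\epsilon_{\rm gen}\le\Gamma D/n$. We call the limiting value of $K^{-1}\log\Gamma$ the *exponent*.

An algorithm is *full-batch* if it accesses the loss and the sample only through queries $x\mapsto(f(x),\nabla f(x))$. It may be randomized, and its queries and output may be arbitrary points. Its query budget $T$ may depend arbitrarily on $n$ and $\epsilon$. The budget may also grow with $d$, provided $\log T=o(d)$.

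We use one standard result (Hardt et al., 2016, Theorem 2.2). If $\mathrm E[\ell(\mathcal A(S),q)-\ell(\mathcal A(S'),q)]\le\epsilon'$ for all $q$ and all $S,S'$ differing in one example, then $|\epsilon_{\rm gen}|\le\epsilon'$.

### 3.2 Stochastic Unified Momentum

Let $\mathcal G_k$ be either the exact gradient of $f$ at $x_k$ or the gradient on a fresh uniformly sampled mini-batch. Let $\sigma^2$ bound its variance. Starting from $y_0^s=x_0$, SUM iterates

$$y^s_{k+1}=x_k-s\alpha\mathcal G_k,\qquad x_{k+1}=x_k-\alpha\mathcal G_k+\beta(y^s_{k+1}-y^s_k).\tag{1}$$

SHB, SNAG and SG correspond to $s=0$, $s=1$ and $s=1/(1-\beta)$. We allow every real $s$.

## 4 A Two-Mode View of SUM

Fix $\bar L\ge L$. Given $\lambda\in(0,1]$, $a>0$ and $0<h<a$, put $\kappa=\lambda/a$ and $\theta=\lambda-(1-\lambda)/a$. Define the parameters of SUM by

$$\beta=1-h\kappa,\qquad \alpha=(1-\beta)h/\bar L,\qquad (1-\beta)(1+\beta s)=\theta .\tag{2}$$

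The effective step size is $h/\bar L$, and $\lambda$ will be the growth rate of perturbations. Also set

$$B=\frac{1-\lambda}{1+a\lambda},\qquad A=1-B,\qquad \omega=\frac{2\lambda-1+a\lambda}{2\lambda-1+a},$$

where $\omega$ is used only when its denominator is positive.

**Lemma 1.** *Let $\bar L=1$ and $m_0=0$. Then (1) is equivalent to*

$$x_{k+1}=x_k-h\big(\theta\mathcal G_k+(1-\theta)m_k\big),\qquad m_{k+1}=m_k+h\kappa(\mathcal G_k-m_k).\tag{3}$$

*Put $u_k=x_k-\frac{1-\lambda}{\lambda}m_k$, $w_k=x_k+(1+a)m_k$ and $p_k=x_k+\mathcal G_k$. Then*

$$u_{k+1}=u_k+h\lambda(u_k-p_k),\qquad w_{k+1}=w_k+\frac ha(p_k-w_k),\qquad x_k=Au_k+Bw_k.\tag{4}$$

**Remark:** SG is the case $\lambda=1$. The last equation in (2) can be written as $a=\frac{1-\lambda}{\lambda}+h(1+\beta s)$. For $\lambda<1$, SHB and SNAG therefore both have $a\to(1-\lambda)/\lambda$ as $h\to0$. Smaller values of $a$ require $s<0$.

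## 5 Convergence and Generalization Analysis of SUM

### 5.1 Main Results

In the next two theorems, $\lambda\in(\frac12,1]$, $a>0$, $\delta\in(0,1)$ and $\bar L=L/(1-\delta)$. The letter $C$ denotes a locally bounded function of $(\lambda,a,\delta)$ alone.

**Theorem 1 (Convergence of SUM).** *If $f$ is $L$-smooth and bounded below, then*

$$\frac{\omega-Ch}{t}\sum_{k=0}^{t-1}\mathrm E\|\nabla f(x_k)\|^2\le\frac{\bar L(f(x_0)-f_*)+C\|\nabla f(x_0)\|^2}{ht}+Ch\sigma^2 .$$

For stability, run SUM with the same batch indices on two samples that differ in one example. Let $\Delta_t=\mathrm E\|x_t-x_t'\|$.

**Theorem 2 (Stability of SUM).** *For an admissible loss, any batch size and $h\le2\lambda-1$,*

$$\Delta_t\le C(1+h\lambda)^t\Big(\Delta_0+\frac{G}{Ln}\Big).$$

**Remark:** Momentum multiplies the speed of training by $\omega$ and the rate of instability by $\lambda$, so the relevant quantity is $\lambda/\omega$. For $\theta<0$ the most recent gradients have negative weights. Theorem 2 uses cancellation between the weights, which the term-by-term recursion of Yan et al. (2018, Proposition 3) does not capture.

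The next result shows that $\omega$ and $\lambda$ cannot be improved in a range that includes the three classical variants.

**Proposition 1.** *Let $\lambda\in(0,1]$, $1-\lambda\le a\lambda\le1$ and $\bar L=L$, and use exact gradients.*

*(a) Fix $\eta>0$. For all large $T$ and then all small $h$, there is an $L$-smooth $f$ with $f(x_0)-f_*\le D$ and $\|\nabla f(x_0)\|^2\le\eta LD$ such that*

$$\min_{k\le T/h}\|\nabla f(x_k)\|^2\ge(1-\eta)\frac{LD}{\omega T}.$$

*This also holds if $a$ depends on $h$ and tends to a value in the stated range.*

*(b) For every $t$ and all large even $n$, some admissible loss and neighboring samples have $\Delta_0=0$ and*

$$\Delta_t=\frac{\sqrt{D/L}}{n}\big(A(1+h\lambda)^t+B(1-h/a)^t-1\big).$$

### 5.2 Generalization Error at Equal Training Accuracy

To remove the term $\|\nabla f(x_0)\|^2$ in Theorem 1, we start SUM from a random iterate of a short SG run. This warm start takes an $O(K^{-1/2})$ fraction of the iterations. The output is a uniformly random iterate of SUM.

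**Corollary 1.** *Fix $\lambda\in(\frac12,1]$, $a>0$ and $\eta>0$. For large $K$ and any batch size, warm-started SUM can be tuned to be $\epsilon$-accurate in $O(K(1+\sigma^2/\epsilon^2))$ iterations with*

$$\log\Gamma\le(\lambda/\omega+\eta)K .$$

*Exponents arbitrarily close to $1$ are attained by SG, to $2\sqrt2-2$ by SHB and SNAG, and to $1/2$ by SUM with $s<0$.*

**Remark:** At $a=(1-\lambda)/\lambda$ we have $\lambda/\omega=2\lambda-2+1/\lambda$. The minimum $2\sqrt2-2$ occurs at $\lambda=1/\sqrt2$, where $\alpha\bar L=(2-\sqrt2)(1-\beta)^2$. For the last claim, take $a=(2\lambda-1)^2$ and $\lambda\downarrow\frac12$, so that $\omega\to1$.

Tuning the step size of gradient descent cannot match these exponents.

**Proposition 2.** *Run gradient descent from $0$ with step size $h/L$, where $0<h\le2$, and output an iterate whose index is independent of the data. If this algorithm is $\epsilon$-accurate, then*

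$$\log\Gamma\ge\frac{\log(1+h)}{h-h^2/4}\,K-O(\log K)\ge0.9K-O(\log K).$$

## 6 A Lower Bound for All Full-Batch Methods

**Theorem 3 (Optimality of SUM).** *There is an absolute constant $C_0$ with the following property. Let $K\ge C_0$, $\eta\in(0,1]$ and $n\le e^{(1-\eta)K/2}$. For every $\epsilon$-accurate full-batch algorithm, there are an admissible loss and a distribution such that*

$$\epsilon_{\rm gen}\ge\Big(\frac{\eta^2}{8}-\frac{C_0}{\sqrt K}\Big)D .$$

Taking $n=\lfloor e^{(1-\eta)K/2}\rfloor$ and combining with Corollary 1 gives

$$\inf_{\mathcal A}\ \log\Gamma(\mathcal A)=\Big(\frac12+o(1)\Big)\frac{LD}{\epsilon^2},$$

where the infimum is over $\epsilon$-accurate full-batch algorithms.

**Remark:** The constant $1/2$ has a geometric source. For a unit vector $b$, let $\mathcal C_b$ be the convex hull of the curve

$$r\mapsto\big(r^jb^{\otimes j}/\sqrt j\big)_{j\le N},\qquad r\in[0,1].$$

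The function $\operatorname{dist}^2(x,\mathcal C_b)-\frac12\|x\|^2-\langle b,x\rangle$ is 1-smooth, and its initial gap is about $\log N$. Its gradient norm falls appreciably below $1$ only at points that use the tensor powers of order $N$. Those powers become nearly orthogonal once $b$ moves by much more than $N^{-1/2}$. One example moves an empirical mean by about $1/n$. So when $n\ll\sqrt N\approx e^{K/2}$, an accurate output identifies its sample.

**More Discussion.** Put $\varrho=(1-\lambda)(1+a)/\lambda$ and $z_k=x_k-\varrho m_k$. With $\bar L=1$, update (3) becomes

$$z_{k+1}=z_k-h\,\mathcal G(z_k+\varrho m_k).$$

This is unnormalized SAM with an averaged gradient as the ascent direction. For SHB, the radius $\varrho$ equals the averaging time $1/\kappa$, so a large radius forces a stale direction. Negative $s$ removes this link. The optimal limit has radius $1/L$ and vanishing averaging time.

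The upper bounds hold for every batch size, but Proposition 2 and Theorem 3 concern exact gradients. They therefore limit every analysis that is insensitive to the batch size, including the recursion of Yan et al. They do not limit arguments that exploit sampling. For example, single-example runs on neighboring samples coincide with probability at least $1-t/n$. The dimension in Theorem 3 is also very large, and we make no claim about fixed dimension.

## 7 Conclusion

At equal training accuracy, momentum improves on the worst-case generalization error of gradient descent. Relative to small-step gradient descent, SHB and SNAG replace the constant $\Gamma$ by roughly its $0.828$-th power. SUM with negative $s$ replaces it by roughly its square root, and no full-batch algorithm does better.

## Appendix

Rescaling the argument and the value of the loss changes none of $K$, $\Gamma$ and $G/\sqrt{LD}$. We may therefore normalize the smoothness constant and choose the numerical value of $D$ freely. We take $\bar L=1$ in Appendices A–D and $L=1$ in Appendices E–G.

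## A Proof of Lemma 1

Let $v_k=x_k-y_k^s$, so that $v_0=0$. By (1),

$$x_{k+1}=x_k+\beta v_k-\alpha(1+\beta s)\mathcal G_k,\qquad v_{k+1}=\beta v_k-\alpha\big(1-(1-\beta)s\big)\mathcal G_k .$$

By (2), $\alpha(1+\beta s)=h\theta$ and $\beta(1-(1-\beta)s)=1-\theta$. Induction gives $\beta v_k=-h(1-\theta)m_k$, which proves (3). Substituting the values of $\theta$ and $\kappa$ gives

$$u_{k+1}-u_k=-h\big(\lambda\mathcal G_k+(1-\lambda)m_k\big),\qquad w_{k+1}-w_k=\tfrac ha\big(\mathcal G_k-(1+a)m_k\big).$$

These are the two recursions in (4). The last identity follows from $A(1-\lambda)/\lambda=B(1+a)$. ∎

## B Proof of Theorem 1

The function $\psi=f+\frac12\|\cdot\|^2$ is $\delta$-strongly convex and 2-smooth. Its conjugate $\psi^*$ is therefore $\frac12$-strongly convex and $\delta^{-1}$-smooth. With $w=x+(1+a)m$, define

$$Q=\psi(x)+\psi^*(w)-\langle x,w\rangle,\qquad \mathcal E(x,m)=f(x)-f_*+c_1Q-\frac{c_2}{2}\|m\|^2,$$

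$$c_1=\frac{2(1-\lambda)}{2\lambda-1+a},\qquad c_2=(2\omega-1)\frac{(1-\lambda)(1+a)}{\lambda}.$$

Write $g=\nabla f(x)$, $e=g-m$ and $p=x+g$. Then $x=\nabla\psi^*(p)$ and $p-w=e-am$.

**Lemma 2.** *We have $\mathcal E\ge0$. Along the direction $(\dot x,\dot m)=(-m-\theta e,\ \kappa e)$, we have $\dot{\mathcal E}\le-\omega\|g\|^2$.*

*Proof.* Use $f(x)-f_*\ge\frac12\|g\|^2$ and $Q\ge\frac14\|p-w\|^2=\frac14\|g-(1+a)m\|^2$. Minimizing over $g$ gives

$$\mathcal E\ge\frac12\Big(\frac{(1-\lambda)(1+a)^2}{\lambda+a}-c_2\Big)\|m\|^2 .$$

This is nonnegative because

$$2\omega-1=1-\frac{2a(1-\lambda)}{2\lambda-1+a}\le1-\frac{a(1-\lambda)}{\lambda+a}=\frac{\lambda(1+a)}{\lambda+a}.$$

For the derivative, first note that $\dot f=-\|m\|^2-(1+\theta)\langle m,e\rangle-\theta\|e\|^2$. Since $\dot w=(p-w)/a$, strong convexity of $\psi^*$ gives

$$\begin{aligned}\dot Q&=\langle p-w,\dot x\rangle-\tfrac1a\langle\nabla\psi^*(p)-\nabla\psi^*(w),\,p-w\rangle\\ &\le-\langle e-am,\,m+\theta e\rangle-\tfrac1{2a}\|e-am\|^2\\ &=\tfrac a2\|m\|^2+a\theta\langle m,e\rangle-\big(\theta+\tfrac1{2a}\big)\|e\|^2 .\end{aligned}$$

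The constants satisfy

$$\tfrac12c_1a=1-\omega,\qquad \theta+c_1\big(\theta+\tfrac1{2a}\big)=\omega,\qquad c_2\kappa=(2\omega-1)(1-\theta).$$

Hence $\dot{\mathcal E}=\dot f+c_1\dot Q-c_2\kappa\langle m,e\rangle\le-\omega\|m+e\|^2$. ∎

We now prove the theorem. The gradient of $\mathcal E$ is $C$-Lipschitz. The conditional mean of the step (3) is $h$ times the direction in Lemma 2. With $g_k=\nabla f(x_k)$, this gives

$$\mathrm E\,\mathcal E_{k+1}\le\mathrm E\,\mathcal E_k-h\omega\,\mathrm E\|g_k\|^2+Ch^2\big(\mathrm E\|g_k\|^2+\mathrm E\|m_k\|^2+\sigma^2\big).\tag{5}$$

By convexity, $\|m_{k+1}\|^2\le\beta\|m_k\|^2+(1-\beta)\|\mathcal G_k\|^2$. Thus $\sum_{k<t}\mathrm E\|m_k\|^2\le\sum_{k<t}(\mathrm E\|g_k\|^2+\sigma^2)$. At $k=0$ we have $p-w=g_0$, so smoothness of $\psi^*$ gives $Q\le\|g_0\|^2/(2\delta)$. Sum (5) over $k<t$, use $\mathcal E_t\ge0$, and divide by $ht$. ∎

## C Proof of Theorem 2

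Here $x,u,w$ denote differences between the two runs. They obey (4) with $p=x+g+\xi$. The vector $g$ is the difference of the first run's batch gradient at the two iterates, so $\|g\|\le\|x\|$. The vector $\xi$ accounts for the replaced example, so $\mathrm E\|\xi\|\le2G/n$. Define

$$V=\frac{A}{\lambda(1+h\lambda)}\|u\|^2+aB\|w\|^2 ,$$

and let $V^+$ be its value after one step.

Suppose first that $\xi=0$. Then $\|p-x\|\le\|x\|$, which means

$$\|p\|^2\le2\langle p,x\rangle=2A\langle p,u\rangle+2B\langle p,w\rangle .$$

Expanding (4) and using $h<a$, we obtain

$$\begin{aligned}\frac{V^+-(1+h\lambda)^2V}{h}&\le-2A\langle u,p\rangle+h\|p\|^2+2B\langle w,p-w\rangle+B\|p-w\|^2\\ &\le-(1-2B-h)\|p\|^2-B\|p-w\|^2 .\end{aligned}$$

This is nonpositive because $B\le1-\lambda$ and $h\le2\lambda-1$.

Since $\sqrt V$ is a seminorm, a general $\xi$ gives $\sqrt{V^+}\le(1+h\lambda)\sqrt V+Ch\|\xi\|$. Take expectations and iterate. The theorem follows from $\|x\|\le C\sqrt V$ and $u_0=w_0=x_0$. ∎

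## D Proof of Corollary 1

Let $\bar K=D/\epsilon^2=K/(1-\delta)$. Choose $h=h_0/(1+\sigma^2/\epsilon^2)$ for a small constant $h_0$, so that $h\sigma^2\le h_0\epsilon^2$.

Run SG from $0$ with step $h$ for $t_0=\lceil\sqrt{\bar K}/h\rceil$ iterations. Let $\tilde x$ be uniform among its first $t_0$ iterates. Summing the descent inequality

$$\mathrm Ef(x_{k+1})\le\mathrm Ef(x_k)-\tfrac h2\mathrm E\|\nabla f(x_k)\|^2+\tfrac12h^2\sigma^2$$

gives $\mathrm E\|\nabla f(\tilde x)\|^2=O(D/\sqrt K)$ and $\mathrm Ef(\tilde x)-f_*\le D+O(D/\sqrt K)$.

Next run SUM from $\tilde x$ for $t=\lceil(1+\delta)\bar K/(\omega h)\rceil$ iterations. By Theorem 1,

$$\mathrm E\|\nabla f(\hat x)\|^2\le\frac{\omega(1+o(1))/(1+\delta)+Ch_0}{\omega-Ch_0}\,\epsilon^2 .$$

This is at most $\epsilon^2$ when $h_0$ is small and $K$ is large.

Couple the two random iterate indices across neighboring samples. Applying Theorem 2 to each phase, with $\lambda=a=1$ in the first, gives

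$$\mathrm E\|\hat x-\hat x'\|\le Ce^{ht_0+\lambda ht}\,\frac{G}{Ln}.$$

The loss is $G$-Lipschitz, so the result quoted in Section 3.1 yields

$$\log\Gamma\le\frac{1+\delta}{1-\delta}\cdot\frac\lambda\omega K+O(\sqrt K).$$

Now take $\delta$ small.

For $s\in\{0,1\}$ and $\lambda=1/\sqrt2$, the equation $a=\frac{1-\lambda}\lambda+h(1+\beta s)$ has a solution within $2h$ of $\sqrt2-1$, by the intermediate value theorem. Since $C$ is locally bounded and $\omega$ is continuous, the same argument applies to SHB and SNAG. The values of the exponents were computed in the remark after the corollary. ∎

## E Proof of Proposition 1

**Part (a).** Update (3) is Euler's method for the flow

$$\dot x=-\theta g-(1-\theta)m,\qquad \dot m=\kappa(g-m),\qquad x(0)=m(0)=0 .\tag{6}$$

Eliminating $m$ gives $\partial(\partial+\kappa)x=-(\theta\partial+\kappa)g$. Put $P_\pm(\partial)=\partial(\partial+\kappa)\pm(\theta\partial+\kappa)$, and note that $P_-(\partial)=(\partial-\lambda)(\partial+1/a)$.

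For the scalar gradient $g=-x-1$, the solution of (6) is $\xi(\tau)=Ae^{\lambda\tau}+Be^{-\tau/a}-1$. The function $e^{-\lambda\tau}\dot\xi(\tau)$ is nondecreasing, starts at $\theta\ge0$ and tends to $\lambda A$.

*The function.* Choose unit vectors $b_\tau\in L^2(\mathbb R)$ with $\langle b_\tau,b_r\rangle=e^{-\lambda|\tau-r|}$. Translates of a normalized one-sided exponential have this property. Let

$$c(\tau)=\int_0^\tau e^{-\lambda r}\dot\xi(r)\,b_r\,dr,\qquad f(x)=\operatorname{dist}^2(x,\mathcal C)-\tfrac12\|x\|^2-\langle b_0,x\rangle ,$$

where $\mathcal C$ is the closed convex hull of $c([0,T])$. Then $\nabla f=x-2\Pi_{\mathcal C}x-b_0$, where $\Pi_{\mathcal C}$ is the projection. This gradient is 1-Lipschitz because reflection in a convex set is nonexpansive. Moreover,

$$f(0)-f_*=\max_{c\in\mathcal C}\big(\|c\|^2+2\langle c,b_0\rangle\big)+\tfrac12=(2\lambda A^2+o(1))T .\tag{7}$$

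*The trajectory.* Let $x$ solve (6) with $g=x-2c(\tau)-b_0$. We show that $c(\tau)=\Pi_{\mathcal C}x(\tau)$ on $[0,T]$, so that $g=\nabla f(x)$. The residual $z=x-c$ satisfies $P_+z=\kappa b_0-P_-c$.

Fix $r>0$, and let a subscript $r$ denote the inner product with $b_r$. For $\tau\le r$ we have $c_r=e^{-\lambda r}\xi$. Uniqueness for (6) then gives $x_r=e^{-\lambda r}\xi$, so $z_r=0$ on $[0,r]$. For $\tau>r$,

$$\dot c_r=e^{\lambda r}\big(\lambda Ae^{-\lambda\tau}-\tfrac Bae^{-(2\lambda+1/a)\tau}\big).$$

Consider the forcing $\kappa e^{-\lambda r}-P_-c_r$. It vanishes before time $r$ and jumps by $2\lambda\dot c_r(r)\ge0$ at time $r$. Afterwards it is nondecreasing, because $P_-(-\lambda)\le0\le P_-(-2\lambda-1/a)$.

The step response of $P_+$ is nonnegative. Indeed, if $P_+y=\kappa$ and $y(0)=\dot y(0)=0$, then $\dot y^2+\kappa(y-1)^2$ is nonincreasing, so $y\ge0$. By superposition, $z_r\ge0$. For all $\tau,\tau'$ we therefore have

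$$\langle z(\tau),c(\tau')-c(\tau)\rangle=\int_\tau^{\tau'}e^{-\lambda r}\dot\xi(r)\,z_r(\tau)\,dr\le0 ,$$

since the integrand is zero for $r\ge\tau$ and nonnegative for $r<\tau$. This characterizes the projection.

*The gradient norm.* From $g=z-c-b_0$ we get $P_+g=-2(\partial+\kappa)\dot c$. This is a stable linear filter, and the inner products of its input satisfy $\langle\dot c(\tau),\dot c(\tau+r)\rangle\to\lambda^2A^2e^{-\lambda|r|}$. Put $\mu=\kappa+\theta$. Parseval's identity and evaluation of the rational integral give

$$\begin{aligned}\lim_{\tau\to\infty}\|g(\tau)\|^2&=\frac{8\lambda^3A^2}{2\pi}\int_{\mathbb R}\frac{(v^2+\kappa^2)\,dv}{|P_+(iv)|^2(v^2+\lambda^2)}\\ &=8\lambda^3A^2\,\frac{\lambda+\kappa(\mu+\lambda)}{2\lambda\mu\,(\kappa+\lambda(\mu+\lambda))}=\frac{2\lambda A^2}{\omega}.\end{aligned}\tag{8}$$

Thus $\|g\|^2$ is at least $1-\eta/2$ times this limit after a time $T_0$ independent of $T$. To cover $[0,T_0]$, add one coordinate. Make $f$ linear in it, with slope $-\sqrt{2\lambda A^2/\omega}$, over the stretch traversed by time $T_0$, and let it flatten afterwards. This adds $O(1)$ to (7) and leaves $\|\nabla f(0)\|=O(1)$.

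As $h\to0$, Euler's method converges uniformly on $[0,T]$, also when its coefficients converge with $h$. Restricting $f$ to the span of the finitely many computed gradients makes the example finite-dimensional. Comparing (7) with (8) proves (a).

**Part (b).** Let $f_2$ be even, with $f_2(0)=0$ and

$$f_2'(y)=-y\quad(0\le y\le1),\qquad f_2'(y)=\min\{y-2,\,1\}\quad(y\ge1).\tag{9}$$

For $q=\pm1$, the loss $f_2(y)-qy$ has initial gap $7/2$, so it is admissible with $D=4$. Take neighboring samples with means $\bar q=0$ and $\bar q=2/n$. For large $n$, the first $t$ iterates stay in $[-1,1]$, where $p_k=-\bar q$. Solving (4) gives the stated formula. ∎

## F Proof of Proposition 2

Normalize $D=K-1$, so that $\epsilon^2=1-1/K$. Let $t=\lfloor(D-4)/(h-h^2/4)\rfloor$, and define $f_1$ by

$$f_1'(y)=-1+\min\big\{1,\ \operatorname{dist}(y,\{0,h,\dots,th\})\big\}.$$

Then $f_1(0)-\inf f_1=t(h-h^2/4)+\frac12$. With $f_2$ from (9) and $q$ uniform on $\{\pm1\}$, the loss

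$$\ell(x,q)=f_1(x^{(1)})+f_2(x^{(2)})-qx^{(2)}$$

is admissible.

For $k\le t$ we have $x_k^{(1)}=kh$, so $\|\nabla f(x_k)\|\ge1$. Accuracy therefore forces the output index to exceed $t$ with probability at least $1/K$.

The generalization gap is $F(x)-f(x)=\bar q\,x^{(2)}$. By symmetry, suppose $\bar q>0$. Until the second coordinate reaches $1$, it equals $\bar q((1+h)^k-1)$. After that it stays at least $1$, by (9) and $h\le2$. With $\Lambda=(1+h)^{t+1}-1$, we get

$$\epsilon_{\rm gen}\ge K^{-1}\,\mathrm E\min\{|\bar q|,\ \Lambda\bar q^2\}.$$

The central limit theorem and Fatou's lemma give $\liminf_n n\epsilon_{\rm gen}\ge\Lambda/K$. This proves the first inequality.

For the second, the function $\log(1+h)-0.9(h-h^2/4)$ vanishes at $0$ and has critical points only at $1/3$ and $2/3$. Its local minimum, at $2/3$, is $\log\frac53-\frac12>0$. ∎

## G Proof of Theorem 3

We construct the loss, establish four lemmas, and then treat an arbitrary algorithm. All $O(\cdot)$ constants in this section are absolute. Let

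$$N=\lceil e^{(1-\eta/2)K}\rceil,\qquad R^2=\sum_{j=1}^N\frac1j,\qquad D=R^2+6R,\qquad M=\lceil Rn\rceil .$$

Then $N\ge n^2$. By taking $C_0$ large, we may assume that $R$ exceeds any required absolute constant.

### G.1 The moment curves

Let $\mathcal D$ be uniform on $\{1,\dots,M\}$, and regard samples as multisets of size $n$. In $\mathbb R^{M+1}$, with basis $e_0,\dots,e_M$, put

$$b_q=e_0+e_q,\qquad b_S=\frac1n\sum_{i=1}^n b_{q_i},\qquad \hat b_S=b_S/\|b_S\|.$$

Note that $1\le\|b_S\|\le\sqrt2$.

Let $\mathcal H=\bigoplus_{j=1}^N(\mathbb R^{M+1})^{\otimes j}$, with $b_q$ and $b_S$ in the first summand. The vectors $e_{S,j}=\hat b_S^{\otimes j}$, $j\le N$, are orthonormal. Let $V_S$ be their span and $W_S$ its orthogonal complement in $\mathcal H$. Define

$$\gamma_S(r)=\sum_{j=1}^N\frac{r^j}{\sqrt j}\,e_{S,j},\qquad \mathcal C_S=\operatorname{conv}\gamma_S([0,1]).$$

The set $\mathcal C_S$ contains $0$ and lies in the ball of radius $R$.

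For $S'\ne S$, let $\rho=\langle\hat b_S,\hat b_{S'}\rangle\in(0,1)$. Since $\langle e_{S,j},e_{S',j}\rangle=\rho^j$, orthogonal projection onto $V_S$ satisfies

$$\Pi_{V_S}\gamma_{S'}(r)=\gamma_S(\rho r),\qquad \|\Pi_{V_S}y\|\le\rho\|y\|\quad(y\in V_{S'}).\tag{10}$$

In particular, $\Pi_{V_S}\mathcal C_{S'}\subset\mathcal C_S$.

Every $y\in\mathcal C_S$ equals $\int\gamma_S\,d\pi$ for a probability measure $\pi$ on $[0,1]$. Its moments $\mu_j=\int r^jd\pi$ are nonincreasing in $j$, and $\langle y,e_{S,j}\rangle=\mu_j/\sqrt j$ for $1\le j\le N$.

**Lemma 3.** *For each $y\in\mathcal C_S$ there is a vector $v$ with $\|v\|\le1$ such that*

$$\langle y+b_S,v\rangle\ge1-\mu_N^2,\qquad \operatorname{dist}(y+\tau v,\mathcal C_S)\le N^2\tau^2\quad(0\le\tau\le\tfrac12).$$

*Proof.* Take $v=\int(1-r^2)\gamma_S'(r)\,d\pi$. For $r<1$ we have $\|\gamma_S'(r)\|^2=\sum_{j\le N}jr^{2j-2}\le(1-r^2)^{-2}$. Hence $\|v\|\le1$.

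The coordinates of $v$ are $\sqrt j(\mu_{j-1}-\mu_{j+1})$, with $\mu_0=1$. Telescoping gives

$$\langle y,v\rangle=\sum_{j=1}^N\mu_j(\mu_{j-1}-\mu_{j+1})=\mu_1-\mu_N\mu_{N+1}\ge\mu_1-\mu_N^2 .$$

Also $\langle b_S,v\rangle=\|b_S\|(1-\mu_2)\ge1-\mu_1$. Adding the two bounds proves the first claim.

For the second, $r+\tau(1-r^2)\in[0,1]$, so $\int\gamma_S(r+\tau(1-r^2))\,d\pi\in\mathcal C_S$. Apply Taylor's formula with $\|\gamma_S''\|\le N^2$. ∎

### G.2 The loss

Embed $\mathcal H$ isometrically in $\mathbb R^d$. We choose $d$ and the embedding at the end. Set $\tau=1/(6R^2N^2)$ and $\nu=\tau/(2R(1+R^2))$. On $\mathbb R^d$, define the convex functions

$$\phi_0(z)=\nu+\tfrac12(\|z\|-3R)_+^2,\qquad \phi_S(z)=\max_{y\in\mathcal C_S}\big\{\langle z,y\rangle-\nu\|y\|^2\big\}.$$

For a nonempty family $\mathcal F$ of samples, let $\phi_{\mathcal F}=\max\{\phi_0,\max_{S\in\mathcal F}\phi_S\}$ and

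$$\psi_{\mathcal F}(x)=\min_z\big\{\phi_{\mathcal F}(z)+\tfrac12\|x-z\|^2\big\},\qquad \Phi_{\mathcal F}(x)=\tfrac12\|x\|^2-2\psi_{\mathcal F}(x).$$

Let $\mathcal F_q$ be the family of samples containing $q$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,12]$ and $0$ on $[13,\infty)$. The loss is

$$\ell(x,q)=\Phi_{\mathcal F_q}(x)-\chi(\|x\|/R)\,\langle b_q,x\rangle .\tag{11}$$

We call the last term the *tilt*. Its value is $O(R)$, its gradient is $O(1)$ and its Hessian is $O(1/R)$.

The Moreau envelope $\psi_{\mathcal F}$ is convex and 1-smooth. If $z$ is the minimizer in its definition and $y=x-z$, then

$$y=\nabla\psi_{\mathcal F}(x)\in\partial\phi_{\mathcal F}(z),\qquad \nabla\Phi_{\mathcal F}(x)=z-y .$$

It follows that $\Phi_{\mathcal F}$ is 1-smooth. The function $\phi_{\mathcal F}$ attains its minimum $\nu$ at $0$. Hence $\|z\|\le\|x\|$, $\nabla\Phi_{\mathcal F}(0)=0$ and $\Phi_{\mathcal F}(0)=-2\nu$. The subgradient inequality gives

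$$\phi_{\mathcal F}(z)\le\nu+\langle y,z\rangle .\tag{12}$$

Finally, $y$ is a convex combination of $\nabla\phi_0(z)$ and a point of $\mathcal C_{\mathcal F}=\operatorname{conv}\bigcup_{S\in\mathcal F}\mathcal C_S$. We record three consequences.

- **(P1)** If $\|z\|\le3R$, then $\nabla\phi_0(z)=0$. So $y\in\mathcal C_{\mathcal F}$ and $\|x\|\le4R$.
- **(P2)** If $\|z\|>3R$, then $\langle z-y,z/\|z\|\rangle\ge\min\{3R,\|z\|-R\}$. So $\|\nabla\Phi_{\mathcal F}(x)\|\ge2R$.
- **(P3)** If $\|x\|\ge11R$, then $\Phi_{\mathcal F}(x)=3R\|x\|-\frac92R^2-2\nu$ for every $\mathcal F$. Indeed, $\phi_0(z)>R\|z\|\ge\phi_S(z)$ whenever $\|z\|\ge7R$. The minimizer is therefore the positive multiple of $x$ with norm $(\|x\|+3R)/2$.

**Lemma 4.** *The loss (11) is admissible, and $|F-f|=O(R^2)$ everywhere.*

*Proof.* On $\|x\|<12R$ the tilt is linear. On $\|x\|>11R$, (P3) bounds the Hessian of $\ell$ by $3/11+O(1/R)\le1$. Thus $\ell$ is 1-smooth.

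We have $\|\nabla\Phi_{\mathcal F}(x)\|\le\|x\|$. Together with (P3), this gives $\|\nabla\ell\|\le11R+O(1)\le12\sqrt D\le G$.

By (P3), $\ell(\cdot,q)$ attains its minimum. At a minimizer, (P2) forces $\|z\|\le3R$, so (P1) applies. By (12),

$$\Phi_{\mathcal F_q}(x)-\Phi_{\mathcal F_q}(0)\ge\tfrac12\|y+z\|^2-2\langle y,z\rangle-\|y\|^2=\tfrac12\|z-y\|^2-\|y\|^2\ge-R^2 .$$

The tilt there is at most $4\sqrt2R\le6R$ in absolute value. So the initial gap is at most $D$.

The last claim follows from $|\Phi_{\mathcal F}(x)+2\nu|\le\frac12\|x\|^2$ and (P3). ∎

### G.3 What the empirical risk reveals

Call $x$ *regular* for $S$ if $\|x\|>11R$ or $\|\Pi_{W_S}x\|<\zeta$, where $\zeta$ is given by the next lemma. Regular points form an open set. The subscript "all" denotes the family of all samples.

**Lemma 5.** *There is $\zeta>0$, independent of $d$ and of the embedding, such that $\psi_{\mathcal F}(x)=\psi_{\{S\}}(x)$ whenever $S\in\mathcal F$ and $x$ is regular for $S$.*

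*Proof.* We first show that, for $z\in V_S$ and $S'\ne S$,

$$\phi_{S'}(z)<\max\{\nu,\phi_S(z)\}.\tag{13}$$

Let $y'$ attain $\phi_{S'}(z)$. If $y'=0$, the left side is $0$. Otherwise, by (10), $\Pi_{V_S}y'$ belongs to $\mathcal C_S$ and has strictly smaller norm than $y'$. It has the same inner product with $z$, so $\phi_S(z)>\phi_{S'}(z)$.

There are finitely many samples, and both sides of (13) are continuous functions of $\Pi_{\mathcal H}z$. By compactness in $\mathcal H$, there is $\zeta>0$ such that (13) holds whenever $\|z\|\le11R$ and $\|\Pi_{W_S}z\|<\zeta$.

Now let $x$ be regular. By (P3) we may assume $\|x\|\le11R$. Let $z$ attain $\psi_{\{S\}}(x)$, so that $\|z\|\le11R$. The subgradient $x-z$ is the sum of a vector in $V_S$ and a nonnegative multiple of $z$. Hence $\|\Pi_{W_S}z\|\le\|\Pi_{W_S}x\|<\zeta$.

By (13), $\phi_{\mathcal F}(z)=\phi_{\{S\}}(z)$, so $\psi_{\mathcal F}(x)\le\psi_{\{S\}}(x)$. The reverse inequality holds because $\phi_{\mathcal F}\ge\phi_{\{S\}}$. ∎

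On the regular set, the empirical risk therefore coincides with

$$\tilde f(x)=\Phi_{\{S\}}(x)-\chi(\|x\|/R)\langle b_S,x\rangle .$$

This function depends on the embedding only through its restriction to $V_S$.

**Lemma 6.** *At every point $x$ that is regular for $S$,*

$$F(x)-f(x)\ge\big(1-\|\nabla f(x)\|\big)\log\frac N{n^2}-O(R).$$

*Proof.* Put $J_q=\psi_{\rm all}-\psi_{\mathcal F_q}$, which is nonnegative everywhere. By Lemma 5 and the bound on the tilt,

$$F(x)-f(x)\ge2\,\mathrm E_qJ_q(x)-O(R).\tag{14}$$

This proves the lemma when $\|\nabla f(x)\|>1$. Assume from now on that $\|\nabla f(x)\|\le1$.

*Step 1: a small gradient forces a large last moment.* Write $x=y+z$ for the family $\{S\}$. By (P2) and (P1), we have $\|z\|\le3R$, $y\in\mathcal C_S$ and

$$\nabla f(x)=z-y-b_S .\tag{15}$$

For every $y'\in\mathcal C_S$, (12) gives

$$\langle z,y'\rangle-\nu R^2\le\phi_{\{S\}}(z)\le\nu+\langle z,y\rangle .$$

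Take $v$ from Lemma 3, and choose $y'$ within $N^2\tau^2$ of $y+\tau v$. Then

$$\langle z,v\rangle\le\frac{\nu(1+R^2)}{\tau}+3RN^2\tau=\frac1R .$$

Pairing (15) with $-v$ yields

$$\|\nabla f(x)\|\ge1-\mu_N^2-\frac1R .\tag{16}$$

*Step 2: a large last moment forces a large loss on unseen examples.* Let $q\notin S$ and $y_q=\nabla\psi_{\mathcal F_q}(x)$. The function $J_q$ is a difference of two convex 1-smooth functions, so it is 1-smooth. Being nonnegative, it satisfies $2J_q\ge\|\nabla J_q\|^2$. Since the regular set is open, Lemma 5 gives $\nabla\psi_{\rm all}(x)=y$. Therefore

$$2J_q(x)\ge\|y-y_q\|^2 .$$

By (15), $\|x\|=\|2y+b_S+\nabla f(x)\|\le2R+\sqrt2+1\le3R$. The minimizer defining $\psi_{\mathcal F_q}(x)$ then has norm at most $3R$, and (P1) gives $y_q\in\mathcal C_{\mathcal F_q}$.

If $q\in S'$, the $q$-th coordinate of $\hat b_{S'}$ is at least $1/(\sqrt2n)$, while that of $\hat b_S$ is $0$. Thus

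$$\langle\hat b_S,\hat b_{S'}\rangle\le\sqrt{1-1/(2n^2)}\le e^{-1/(4n^2)} .$$

By (10) and convexity, $\sqrt j\langle y_q,e_{S,j}\rangle\le e^{-j/(4n^2)}$. On the other hand, $\sqrt j\langle y,e_{S,j}\rangle=\mu_j\ge\mu_N$. Consequently,

$$\begin{aligned}\|y-y_q\|^2&\ge\sum_{n^2<j\le N}\frac{\big(\mu_N-e^{-j/(4n^2)}\big)_+^2}{j}\ge\sum_{n^2<j\le N}\frac{\mu_N^2-2e^{-j/(4n^2)}}{j}\\ &\ge\mu_N^2\log\frac N{n^2}-O(1).\end{aligned}$$

A fresh example lies outside $S$ with probability at least $1-1/R$, and $\log(N/n^2)\le R^2$. Combining the last bound with (14) and (16) proves the lemma. ∎

### G.4 Completing the proof

Choose the embedding of $\mathcal H$ in $\mathbb R^d$ uniformly at random. Condition on $S$, on the random seed of the algorithm, and on the embedding of $V_S$. Then $\tilde f$ is fixed. Running the algorithm on $\tilde f$ produces at most $T+1$ fixed points, counting the output.

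Under this conditioning, $W_S$ is a uniformly random subspace of $V_S^\perp$. Its dimension $k$ does not depend on $d$. Apply the spherical tail bound to each vector of an orthonormal basis of $W_S$. For any fixed $x$ with $\|x\|\le11R$, this gives

$$\Pr\big(\|\Pi_{W_S}x\|\ge\zeta\big)\le2k\exp\Big(-\frac{(d-N)\zeta^2}{242\,kR^2}\Big).$$

Since $\log T=o(d)$, we can choose $d$ so that all these points are regular with probability at least $1-1/R$. On that event, induction over the queries shows that the runs on $f$ and on $\tilde f$ coincide. In particular, the true output $\hat x$ is regular.

Accuracy gives $\mathrm E\|\nabla f(\hat x)\|\le\epsilon$. Apply Lemma 6 on the good event and Lemma 4 on its complement to obtain

$$\mathrm E[F(\hat x)-f(\hat x)]\ge(1-\epsilon)\log\frac N{n^2}-O(R).$$

This expectation includes the embedding, so the same bound holds for some fixed embedding.

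It remains to substitute the parameters. We have $D=(1-\eta/2)K+O(\sqrt K)$ and $\epsilon^2=D/K$, so $1-\epsilon\ge\eta/4-O(K^{-1/2})$. Also $\eta K/2\le\log(N/n^2)\le K+1$. Hence

$$\epsilon_{\rm gen}\ge\frac{\eta^2K}{8}-O(\sqrt K)\ge\Big(\frac{\eta^2}8-\frac{C_0}{\sqrt K}\Big)D .\qquad∎$$
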